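# Optimal Nonparametric Approximation via Plain Analytic Random Features in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the span of $d$ independent random features $\sigma(\omega\cdot s+b)$ approximates functions on $[-1,1]^n$ when the dimension $n$ and the sampling law are fixed and the outer weights are unconstrained. For a class of analytic activations that includes cosine, tanh and GELU, and for every sampling law with an absolutely continuous part, we show that the span approximates every target as well as polynomials of degree $cd^{1/n}$ do, up to an exponentially small term. One sample of features therefore attains the optimal linear approximation rate $d^{-r/n}$ for every Hölder smoothness $r$. For Fourier features whose frequency density is bounded and has all moments, the comparison is sharp in both directions, with degree $(1+o(1))(n!\,d)^{1/n}$. For every kernel with a radial nonincreasing spectral density, $O(N)$ plain Fourier features match the best $N$-dimensional space in $L_2$ up to a constant. For the Gaussian kernel we find the exact exponent of convergence. These results allow exponentially large weights, which cannot be avoided in general.

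## 1 Introduction

Nonparametric learning asks for a good function in an infinite-dimensional class. Random approximation reduces this to a parametric problem. The learner draws $d$ features from a fixed distribution before seeing any data, and then fits a linear combination of them. We call such features *plain*, to distinguish them from features whose distribution is tuned to the data, the target class or the desired accuracy.

The known guarantees lie between two extremes. At one end is the Monte Carlo bound, which gives error $d^{-1/2}$ for plain features however smooth the target is. At the other end are bounds that approach the error of the best $d$-dimensional space. In more than one dimension these typically rely on a tuned distribution or on carefully placed deterministic features.

Corcoran, Pareek, Yang and Ravikumar proposed that plain features do much better than the Monte Carlo bound once their weights are optimized without constraint. Motivated by continuous-action contextual bandits, they gave an approximation bound of the form $\gamma^d$ and used it to argue that $O(\log T)$ features suffice for $T$ rounds. Their factor $\gamma$ depends on the smallest positive eigenvalue of the kernel matrix of the contexts, so the choice of contexts can push it arbitrarily close to one. This leaves the underlying question open: what can the span of $d$ plain features approximate?

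The contributions of this paper are as follows. Throughout, the dimension is fixed and the weights are unconstrained.

- For the analytic activations of Assumption 1 and any nonsingular sampling law, the span contains all polynomials of degree $cd^{1/n}$ up to an exponentially small error (Theorem 1). This gives optimal Hölder rates with no logarithmic loss.
- If the law has a bounded density with bounded support, the span does no better on any target than polynomials of degree $Cd^{1/n}\log d$, again up to an exponentially small error (Theorem 2).
- For Fourier features whose frequency density is bounded and has all moments, both degrees are $(1+o(1))(n!\,d)^{1/n}$ (Theorem 3). To leading order, the frequency distribution has no effect.
- Plain Fourier features attain the $L_2$ Kolmogorov widths, up to constants, for every radial nonincreasing spectral density. For the Gaussian kernel they attain the exact optimal exponent (Theorem 4).

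We then apply these results to the contextual bandit problem.

## 2 Related Work

Our analysis connects two areas of prior work: error bounds for random features, and the relation between smooth features and polynomials.

**Notation** The context space is $S=[-1,1]^n$. We write $\|\cdot\|$ for the supremum norm on $S$ and $\|\cdot\|_2$ for the $L_2$ norm under the uniform distribution. The corresponding distances are $\operatorname{dist}$ and $\operatorname{dist}_2$. The polynomials of total degree at most $k$ form the space $\mathcal P_k$, of dimension $N(k)$, and $E_k(f)=\operatorname{dist}(f,\mathcal P_k)$. The least degree $a$ with $N(a)\ge k$ is $a(k)$, and it satisfies $a(k)\le(n!\,k)^{1/n}$. Throughout,

$$m=(n!\,d)^{1/n},$$

so that $N(m)\sim d$. Positive constants $c,C$ may change from line to line. They may depend on $n$, the activation, the sampling law and any fixed tolerance, but not on $d$ or the target.

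| Target class | Features | Error of $d$ plain features | Best $d$-dimensional space |
|---|---|---|---|
| Hölder ball $C^r$ | Assumptions 1 and 2 | $O(d^{-r/n})$ | $\Theta(d^{-r/n})$ |
| RKHS ball, radial nonincreasing spectrum, in $L_2$ | Fourier | $O(W_{\lfloor cd\rfloor})$ | $W_d$ |
| Gaussian RKHS ball | Fourier | $m^{-(1/2+o(1))m}$ | $m^{-(1/2+o(1))m}$ |

Table 1: The third column is proved here. $W_d$ denotes the Kolmogorov width.

### 2.1 Review of Random Feature Bounds

Rahimi and Recht (2009) prove the $d^{-1/2}$ rate, and Yen et al. (2014) obtain excess loss $O(1/d)$ for smooth losses. Bach (2017) obtains rates governed by the kernel eigenvalues, up to logarithms, by sampling from a leverage density that depends on the input distribution and the accuracy. Avron et al. (2017) show that plain Fourier features can need far more samples than leverage sampling to approximate a kernel matrix spectrally. These analyses keep the weights small.

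The closest work is by Ming and Yu. They prove spectral convergence of the random feature method in one dimension (2025). In several dimensions they obtain spectral rates, together with coefficient bounds, by combining frequency measures adapted to the regularity of the target with leverage sampling (2026, Theorem 3.2). Our upper bounds use one arbitrary fixed law. To our knowledge, the optimal rates in this generality and the sharp two-sided comparison are new.

### 2.2 Smooth Features and Polynomials

Mhaskar (1996) obtains the rate $d^{-r/n}$ from deterministic inner weights clustered near zero, using the fact that derivatives in $\omega$ produce monomials. We use this identity too, although our samples need not come near zero. Exponentials and radial basis functions are also known to tend to polynomials in the flat limit, where $d$ is fixed and the frequencies shrink (de Boor and Ron, 1990; Driscoll and Fornberg, 2002). Ghorbani et al. (2021) compare random features with polynomials when the degree is fixed and $n\to\infty$. In our regime the dimension and bandwidth are fixed and the degree grows.

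### 2.3 Polynomial Inequalities

We use two standard facts about real polynomials $P$ of degree at most $k$ in $q$ variables.

**(P1)** (Brudnyi and Ganzburg, 1973.) If $Q\subset\mathbb R^q$ is a convex body and $E\subset Q$ has positive measure, then $\sup_Q|P|\le(4q|Q|/|E|)^k\sup_E|P|$.

**(P2)** The $\ell_1$ norm of the coefficients of $P$, its supremum on $[-1,1]^q$ and its normalized $L_2$ norm there agree within factors $C^k$, where $C$ depends only on $q$.

We also use Bernstein's theorem. Functions that are holomorphic and uniformly bounded on a fixed complex neighborhood of a cube can be approximated on the cube within $Ce^{-ck}$ by polynomials of degree $k$.

## 3 Nonparametric Approximation with Plain Features

The features are $\phi(s;\theta)=\sigma(\omega\cdot s+b)$, where $\theta=(\omega,b)\in\mathbb R^{n+1}$. We draw $\theta_1,\theta_2,\dots$ independently from a law $\nu$, write $\phi_j=\phi(\cdot;\theta_j)$, and set

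$$V_d=\operatorname{span}\{\phi_1,\dots,\phi_d\}.$$

The upper bounds follow a common strategy. Features with bounded parameters are exponentially close to a polynomial space of dimension smaller than $d$. By a sampling argument, $V_d$ then nearly contains a constant fraction of all features. Analyticity in $\theta$ spreads this property to a neighborhood of $\theta=0$, where differentiation produces the polynomials. The dimension count takes place in the variable $s$, so the extra parameter $b$ does not affect the rate.

### 3.1 Convergence Results

Let $\sigma_k$ be the Taylor coefficients of $\sigma$ at zero.

**Assumption 1.** *The activation $\sigma$ is real-analytic on $\mathbb R$ and has one of the following types.*

- *Type I: $\max(|\sigma_k|,|\sigma_{k+1}|)\ge e^{-Ck}$ for all large $k$. In this case put $\Lambda(k)=k$.*
- *Type II: $\sigma$ is entire of finite order, and $\max(|\sigma_k|,|\sigma_{k+1}|)\ge e^{-Ck\log k}$ for all large $k$. In this case put $\Lambda(k)=k\log(ek)$.*

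**Assumption 2.** *The law $\nu$ has a nonzero absolutely continuous part.*

For either type, polynomials of degree $k$ approximate $\sigma$ within $Ce^{-c\Lambda(k)}$ on any fixed bounded interval. This follows from Bernstein's theorem for type I and from the Taylor series for type II.

**General Activations** The first lemma combines maximum-volume bases (Awerbuch and Kleinberg, 2008) with sample compression (Littlestone and Warmuth, 1986).

**Lemma 1.** *Let $v_1,\dots,v_d$ be independent vectors in $\mathbb R^N$ with a common law, where $d>N$, and let $0<\eta<1$. With probability at least $1-\binom dN\eta^{d-N}$, that law gives mass greater than $\eta$ to the set $\{\sum_jw_jv_j:|w|_1\le N\}$.*

The second lemma is a propagation of smallness estimate. Its first step is a classical argument; see for example Kovrijkine (2001).

**Lemma 2.** *Let Assumption 1 hold and fix $Q=[-L,L]^{n+1}$ with $L\ge1$. There is a constant $C$ with the following property. Let $g$ be a signed measure on $S$ of total variation at most one, and put $h(\theta)=\int\phi(s;\theta)\,dg(s)$. Suppose that $|h|\le\tau\le1$ on a subset of $Q$ of measure at least $\eta|Q|>0$. Then for all integers $k\ge C$ and all $P\in\mathcal P_k$,*

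$$\Big|\int P\,dg\Big|\le e^{C\Lambda(k)}\,\tau^{1/(C\log(2/\eta))}\,\|P\|.$$

**Theorem 1 (Approximation Error).** *Let Assumptions 1 and 2 hold. For all large $d$, with probability at least $1-e^{-cd}$, every continuous $f$ admits weights $w$ with*

$$\Big\|f-\sum_jw_j\phi_j\Big\|\le E_{cm}(f)+e^{-c\Lambda(m)}\|f\|,\qquad |w|_1\le e^{C\Lambda(m)}\|f\|.\tag{1}$$

*For type I, the same holds for features on $\mathbb R^D$ when the error is measured on a fixed finite union of real-analytic images of $[-1,1]^n$ in $[-1,1]^D$. In this case $E_{cm}(f)$ and $\|f\|$ refer to $[-1,1]^D$, the constants also depend on the images, and $m$ is still $(n!\,d)^{1/n}$.*

Jackson's theorem gives $E_k(f)\le C_rk^{-r}\|f\|_{C^r}$. Hence the error on the unit ball of $C^r$ is $O(d^{-r/n})$, on one event for all $r>0$. No $d$-dimensional linear space achieves a smaller order on the cube (Lorentz, 1966). The last part of the theorem shows that type I features also adapt to the intrinsic dimension of analytic context sets.

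The converse holds target by target.

**Theorem 2 (Converse).** *Let Assumption 1 hold, and let $\nu$ have a bounded density with bounded support. For all large $d$, with probability at least $1-d^{-2}$, every continuous $f$ satisfies*

$$\operatorname{dist}(f,V_d)\ge E_{Cm\log d}(f)-e^{-m}\|f\|.$$

**Fourier Features** Now take $\sigma=\cos$. Let $\omega$ have a density $p$, and let $b$ be independent of $\omega$ and uniform on $[0,2\pi)$. In this case we can remove the logarithm and identify the constant.

**Theorem 3 (Sharp Equivalence).** *Fix $0<\delta<1$ and let $d$ be large.*

*(a) With probability at least $1-e^{-cd}$, every continuous $f$ satisfies*

$$\operatorname{dist}(f,V_d)\le E_{(1-\delta)m}(f)+e^{-m}\|f\|.$$

*(b) If $p$ is bounded and has all moments, then with probability at least $1-d^{-2}$, every continuous $f$ satisfies*

$$\operatorname{dist}(f,V_d)\ge E_{(1+\delta)m}(f)-e^{-m}\|f\|.$$

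*Both statements also hold with all norms and distances taken in $L_2$.*

Part (b) rests on the following conditioning estimate.

**Lemma 3.** *Let $p$ be bounded with all moments, and fix $\delta>0$. For all large $d$, with probability at least $1-d^{-2}$, we have $\max_j|\omega_j|_\infty\le m^\delta$, and every $u=\sum_jw_j\phi_j$ satisfies*

$$|w|_\infty\le m^{\delta m}\max_{|\alpha|\le(1+\delta)m}|\partial^\alpha u(0)|.$$

For symmetric $p$, consider the kernel $\int e^{i\omega\cdot(s-s')}p(\omega)\,d\omega$. The unit ball $\mathcal B$ of its reproducing kernel Hilbert space (RKHS) consists of the real functions

$$f(s)=\int \psi(\omega)e^{i\omega\cdot s}p(\omega)\,d\omega,\qquad\int|\psi|^2p\le1.\tag{2}$$

Its Kolmogorov width is $W_N=\inf_{\dim V\le N}\sup_{f\in\mathcal B}\operatorname{dist}_2(f,V)$.

**Theorem 4 (Kernel Approximation).**

*(a) Let $p$ be a nonincreasing function of $|\omega|$. For all $N\ge1$ and $d\ge CN$, with probability at least $1-e^{-cd}$,*

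$$\sup_{f\in\mathcal B}\operatorname{dist}_2(f,V_d)\le C\,W_N.$$

*(b) For a Gaussian kernel of any fixed bandwidth, almost surely as $d\to\infty$,*

$$\sup_{f\in\mathcal B}\operatorname{dist}(f,V_d)=\exp\Big(-(1+o(1))\frac{(n!\,d)^{1/n}\log d}{2n}\Big).$$

*The width $W_d$ satisfies the same formula.*

The proofs are given in the appendix.

### 3.2 Contextual Bandits

An oblivious adversary chooses contexts $s_t\in S$ and losses $\ell_t:[-2,2]\to[-1,1]$ that are $\mu$-strongly convex and $\beta$-smooth. The learner sees $s_t$, plays $a_t$, and observes only $\ell_t(a_t)$. Its average regret against a policy $\pi$ is

$$R(T)=\frac1T\,\mathbb E\sum_{t=1}^T\big[\ell_t(a_t)-\ell_t(\pi(s_t))\big].$$

Algorithm 1 combines standard parts: the one-point gradient estimator of Flaxman et al. (2005), and the online Newton step of Hazan et al. (2007) with the projection of Luo et al. (2016). A change of basis makes its regret independent of the size of the weights in (1). We make no claim about the cost of computing that basis.

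**Algorithm 1** Random Feature Bandit Newton Step

> **Given:** number of features $d$, exploration radius $\varrho\in(0,1]$.
> Sample $V_d$ and choose an Auerbach basis $x(\cdot)$ of it. That is, each basis function has supremum norm one, and the coordinates of any $u\in V_d$ are bounded by $\|u\|$.
> Set $z_1=0$ and $A_0=I$.
> **for** $t=1,\dots,T$ **do**
> 1. Set $x_t=x(s_t)$. Let $w_t$ be the projection of $z_t$ onto $\{w:|w\cdot x_t|\le1\}$ in the norm of $A_{t-1}$.
> 2. Draw a uniform sign $\xi_t$ and play $a_t=w_t\cdot x_t+\varrho\xi_t$.
> 3. Set $g_t=\xi_t\ell_t(a_t)/\varrho$, $A_t=A_{t-1}+\mu x_tx_t^\top$ and $z_{t+1}=w_t-g_tA_t^{-1}x_t$.

**Corollary 1.** *Let $T\ge2$ and $\varrho=\min\{1,(d\log T/T)^{1/4}\}$. The constants below may also depend on $\mu$, $\beta$ and $r$.*

*(a) With $d=\lceil C\log^nT\rceil$ Gaussian Fourier features, $R(T)=O\big(\sqrt{\log^{n+1}(T)/T}\big)$ for every $\pi\in\mathcal B$.*

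*(b) Under Assumptions 1 and 2, with $d=\lceil(T/\log T)^{n/(4r+n)}\rceil$, we have $R(T)=O\big((\log T/T)^{2r/(4r+n)}\big)$ for every $\pi$ in the unit ball of $C^r$ such that $\pi(s_t)$ minimizes $\ell_t$ in every round.*

For $n\le2$, part (a) gives the rate $\sqrt{\log^3(T)/T}$ sought by Corcoran et al., with constants that do not depend on the contexts.

## 4 Examples

**Activations** The coefficient of $x^{2j-1}$ in $\tanh x$ has modulus $2(4^j-1)\zeta(2j)/\pi^{2j}$. So tanh has type I, and so do the logistic function, softplus and SiLU. The exponential series shows that cosine, erf and GELU have type II. Theorem 1 applies to each of these with Gaussian or uniform parameters of any fixed scale.

**Linear convergence** For the Gaussian kernel and $n=1$, Theorem 4(b) gives almost sure convergence faster than any $\gamma^d$, uniformly over contexts. For $n\ge2$, no context-independent bound $C\gamma^d$ holds, even in expectation for a target chosen before the features.

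To see this, take the space $U_{a(2d)}$ of Appendix G. Let the contexts form a grid so fine that the empirical and uniform $L_2$ norms agree within a factor of two on this space. The squared empirical distances from an empirically orthonormal basis to $V_d$ sum to at least half the dimension. Hence one basis element has expected squared distance at least $1/2$. By (9), rescaling it into $\mathcal B$ leaves expected squared error at least $\exp(-Cd^{1/n}\log d)$.

**Radial symmetry matters** Let $n=2$ and $p(\omega)\propto\exp(-|\omega_1|^{1/2}-|\omega_2|)$. Truncate (2) to $|\omega_1|\le t^2$ and $|\omega_2|\le t$, and expand to degree $Ct^2$ in $s_1$ and $Ct$ in $s_2$. The error is at most $Ce^{-ct}$, so $W_d\le C\exp(-cd^{1/3})$.

On the other hand, write $\operatorname{sinc}x=\sin(x)/x$ and take $f=\cos(20ms_1)\operatorname{sinc}(s_1)\operatorname{sinc}(s_2)$. Its RKHS norm is at most $e^{C\sqrt m}$. On each horizontal line, the cosine has at least $5m$ full periods, while an element of $\mathcal P_{2m}$ changes sign at most $2m$ times. Hence $\operatorname{dist}_2(f,\mathcal P_{2m})\ge c$. By Theorem 3(b), plain features have error at least $\exp(-Cd^{1/4})$ on $\mathcal B$ with high probability. So Theorem 4(a) does not extend to all shift-invariant kernels.

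**Large weights are necessary** If the parameters are bounded, then $\sum_jw_j\phi_j$ is within $C|w|_1e^{-c\Lambda(k)}$ of $\mathcal P_k$. To approximate $f$ within $E_k(f)/2$, one therefore needs $|w|_1\ge c\,e^{c\Lambda(k)}E_k(f)$. This is why our results are consistent with lower bounds for regularized random features.

## 5 Conclusion

In fixed dimension and with unconstrained weights, the plain analytic features considered here approximate like polynomials of degree about $d^{1/n}$. They attain optimal linear rates on Hölder classes, and Fourier features do so for kernels with radial nonincreasing spectra. For anisotropic kernels they can fall short. We do not know whether the logarithm in Theorem 2 is needed for tanh. We have not tracked the dependence of the constants on $n$.

## References

H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*, 2017.

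B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

C. de Boor and A. Ron. On multivariate polynomial interpolation. *Constr. Approx.*, 6, 1990.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7, 1973.

C. Corcoran, H. Pareek, I. Yang, and P. Ravikumar. Nonparametric contextual bandit optimization via random approximation. Manuscript.

T. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43, 2002.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

A. Geramita, M. Kreuzer, and L. Robbiano. Cayley–Bacharach schemes and their canonical modules. *Trans. AMS*, 339, 1993.

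B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 49, 2021.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 69, 2007.

O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. AMS*, 129, 2001.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

G. G. Lorentz. *Approximation of Functions*. Holt, Rinehart and Winston, 1966.

H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. *NIPS*, 2016.

H. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.*, 8, 1996.

P. Ming and H. Yu. Spectral convergence of random feature method in one dimension. Preprint, 2025.

P. Ming and H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.

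A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. *NIPS 21*, 2009.

I. Yen, T.-W. Lin, S.-D. Lin, P. Ravikumar, and I. Dhillon. Sparse random feature algorithm as coordinate descent in Hilbert space. *NIPS*, 2014.

# Appendix

## A Proof of Lemma 1

For an index set $I$, let $Z_I=\{\sum_{i\in I}w_iv_i:|w_i|\le1\}$. Among the sample vectors, choose a basis of their span with maximal volume. By Cramer's rule, every sample vector has coordinates in $[-1,1]$ in this basis. After adding indices if necessary, we obtain a set $I$ of size $N$ such that $Z_I$ contains the whole sample.

For a fixed $I$, condition on $(v_i)_{i\in I}$. If $Z_I$ has mass at most $\eta$, it contains all the other vectors with probability at most $\eta^{d-N}$. A union bound over $I$ completes the proof, since every $Z_I$ lies in the set named in the lemma. □

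## B Proof of Lemma 2

The function $h$ is holomorphic on a complex neighborhood of $Q$ and bounded there by some $B\ge1$. Neither the neighborhood nor $B$ depends on $g$. Put $A=\max_Q|h|/B\le1$.

**Step 1: $A\le\tau^{1/(C\log(2/\eta))}$.** Assume $A>0$ and let $\theta_0$ attain the maximum. By polar coordinates around $\theta_0$, there is $\theta'\in Q$ such that $|h(\theta_0+t(\theta'-\theta_0))|\le\tau$ on a set of $t\in[0,1]$ of measure at least $\eta/(n+1)$.

This function of $t$ is holomorphic on $\{t:\operatorname{dist}(t,[0,1])<c\}$. Map that domain conformally onto the unit disc, sending $0$ to $0$ with positive derivative. By symmetry, $[0,1]$ is mapped diffeomorphically onto some $[0,r]$ with $r<1$. After dividing by $B$, we obtain $F$ holomorphic on the disc with $|F|\le1$ and $|F(0)|=A$. Moreover $|F|\le\tau$ on a set $E\subset[0,r]$ of measure at least $c\eta$.

Let $r_1=(1+r)/2$, and let $z_1,\dots,z_q$ be the zeros of $F$ in $|z|\le r_1$, counted with multiplicity. Dividing $F$ by their Blaschke product gives a function $G$ with $|G|\le1$ and $|G(0)|\ge Ar_1^{-q}$. Thus $q\le C\log(1/A)$. Harnack's inequality for $-\log|G|$ on $|z|<r_1$ gives $|G|\ge A^C$ on $[0,r]$.

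For real $z$, the Blaschke product has modulus at least $2^{-q}\prod_i|z-\operatorname{Re}z_i|$. By (P1) and (P2), a monic real polynomial of degree $q$ has supremum at least $(c\eta)^q$ on $E$. Therefore

$$\tau\ge A^C(c\eta)^q\ge A^{C\log(2/\eta)}.$$

**Step 2: $|\int P\,dg|\le e^{C\Lambda(k)}A^{1/2}\|P\|$.** Fix $\theta\in[-1,1]^{n+1}$. The function $t\mapsto h(t\theta)/B$ is bounded by $1$ on a fixed disc around zero, and by $A$ on its real diameter. By the two-constants theorem it is bounded by $A^{1/2}$ on a smaller fixed disc. Cauchy's estimate for its $K$th Taylor coefficient gives

$$|\sigma_K|\,\Big|\int(\omega\cdot s+b)^K\,dg(s)\Big|\le C^KA^{1/2}.$$

Choose $K\in\{k,k+1\}$ with $|\sigma_K|\ge e^{-C\Lambda(k)}$. The integral is a polynomial in $(\omega,b)$. Its coefficient of $\omega^\alpha b^{K-|\alpha|}$ is a positive integer times $\int s^\alpha dg$. By (P2), every moment of $g$ of order at most $k$ is bounded by $e^{C\Lambda(k)}A^{1/2}$. Applying (P2) to $P$ proves Step 2, and the lemma follows. □

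## C Proof of Theorem 1

By Assumption 2, $\nu$ is a mixture that gives some weight $c_0>0$ to the uniform law on a bounded set $\Theta$ of positive measure. With probability at least $1-e^{-cd}$, at least $c_0d/2$ samples come from this component. Let $M$ be the largest integer with $2N(M)\le c_0d/2$, and put $N=N(M)$. Then $M\asymp m$ and $N\asymp d$.

Replace $\sigma$ by a polynomial approximation of degree $M$. This gives $v(\theta)\in\mathcal P_M$ with

$$\|\phi(\cdot;\theta)-v(\theta)\|\le\varepsilon:=e^{-c_1\Lambda(M)}\qquad(\theta\in\Theta).$$

Apply Lemma 1 with $\eta=1/12$ to the first $2N$ samples from the uniform component. With probability at least $1-3^{-N}$, there is a set $G\subset\Theta$ with $|G|\ge|\Theta|/12$ on which $v(\theta)$ is a combination of those $v(\theta_j)$ with $|w|_1\le N$.

Define a seminorm on continuous functions by

$$[f]=\min_w\Big\{\Big\|f-\sum_jw_j\phi_j\Big\|+\varepsilon|w|_1\Big\}\le\|f\|.$$

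Then $[\phi(\cdot;\theta)]\le(2N+1)\varepsilon$ for $\theta\in G$.

Given $P\in\mathcal P_k$, the Hahn–Banach and Riesz theorems give a signed measure $g$ such that $\int P\,dg=[P]$ and $|\int f\,dg|\le[f]$ for all $f$. Its total variation is at most one. Lemma 2, applied on a cube containing $\Theta$, gives

$$[P]\le e^{C\Lambda(k)}(3N\varepsilon)^{c}\,\|P\|.$$

Take $k=\lfloor c_2M\rfloor$ with $c_2$ small. Since $\Lambda(k)\le c_2\Lambda(M)$ and $N$ is polynomial in $M$, we get $[P]\le\frac12e^{-c\Lambda(m)}\|P\|$ for large $d$.

Now let $P$ be a best approximation of $f$ in $\mathcal P_k$, so that $\|P\|\le2\|f\|$. The weights attaining $[P]$ give the error bound in (1). They also satisfy $|w|_1\le\|f\|/\varepsilon$, which is the weight bound.

For a union of analytic images, compose each feature with each parametrization. For $\theta\in\Theta$, these compositions are holomorphic and uniformly bounded near $[-1,1]^n$. Let $v(\theta)$ be the tuple of their Chebyshev expansions truncated at degree $M$. The error is at most $e^{-cM}$, and the tuples lie in a space of dimension $O(M^n)$. The argument above now applies with the supremum norm on the union and with Lemma 2 in dimension $D$. □

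## D Proof of Theorem 2

Let $k=a(d)\le m$, and let the cube $Q$ contain the support of $\nu$. Fix $j$ and condition on the other features. Since $N(k)>d-1$, some $P\in\mathcal P_k$ with $\|P\|=1$ is orthogonal to them in $L_2$.

Let $g$ have density $P$ with respect to the uniform distribution. Then $\int P\,dg\ge C^{-k}$ by (P2). Also, $|h(\theta)|$ is at most the distance from $\phi(\cdot;\theta)$ to the span of the other features.

Put $\tau=\exp(-C_1\Lambda(m)\log d)$. If $C_1$ is large, Lemma 2 shows that $\{|h|\le\tau\}$ has relative measure less than $d^{-4}$ in $Q$. We now use the bound on the density and a union bound over $j$. With probability at least $1-d^{-2}$, each feature is at distance at least $\tau$ from the span of the others.

On this event, every $u=\sum_jw_j\phi_j$ has $|w|_\infty\le\|u\|/\tau$. Hence

$$E_M(u)\le Cd\,\tau^{-1}e^{-c\Lambda(M)}\|u\|\le\tfrac12e^{-m}\|u\|$$

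for $M=C_2m\log d$ with $C_2$ large, because $\Lambda(M)\ge(M/m)\Lambda(m)$. Take $u$ to be a best approximation of $f$ in $V_d$. Then $\|u\|\le2\|f\|$ and $E_M(f)\le\|f-u\|+E_M(u)$. □

## E Proof of Lemma 3

Multiplying an approximate linear relation by polynomials produces many relations of lower degree. We show that no subset of the sample supports that many. This is a quantitative form of an argument familiar from Cayley–Bacharach theory (Geramita et al., 1993).

Define two vectors in $\mathbb R^{N(a)}$:

$$v_a(\theta)=\big(\omega^\alpha\cos(b+|\alpha|\pi/2)\big)_{|\alpha|\le a},\qquad u_a(\theta)=(\omega^{2\alpha})_{|\alpha|\le a}.$$

The entries of $v_a(\theta)$ are the derivatives of $\phi(\cdot;\theta)$ at zero. Up to a sign that does not depend on $\theta$, the product of an entry of $v_a$ and an entry of $u_{a'}$ is an entry of $v_{a+2a'}$.

Fix $0<\kappa\le1/8$ so small that $a(d)+2a(\lceil4\kappa d\rceil)\le(1+\delta)m$ for large $d$. Put $L=m^\epsilon$, where $\epsilon\le\delta$ is chosen at the end. The constants below may depend on $\kappa$ but not on $\epsilon$.

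Since $p$ has all moments, every $|\omega_j|_\infty$ is at most $L$ except with probability $o(d^{-2})$. Condition on this event. The samples remain independent, and their frequency density is at most $C$.

**Step 1: a small-ball bound.** Let $x$ denote either $v_a$ or $u_a$. Let $0<\eta<1$ and $Y=(CL^n/\eta)^{2a+1}$. We claim that for every unit vector $y$,

$$\Pr\big(|y\cdot x(\theta)|\le1/Y\big)\le\eta.\tag{3}$$

Consider a real polynomial in $\omega$ of degree at most $2a$ whose coefficients have $\ell_1$ norm at least $1/2$. By (P2), and by (P1) on $[-L,L]^n$, its modulus is below $\frac12(\eta/(CL^n))^{2a}$ with probability at most $\eta/2$. This proves (3) for $u_a$.

For $v_a$, we have $y\cdot v_a=\operatorname{Re}(e^{ib}q(\omega))$ with $q=\sum_\alpha y_\alpha(i\omega)^\alpha$. The same bound applies to the real or the imaginary part of $q$. Given $\omega$, the uniform phase reduces the modulus by a factor below $\eta/2$ with probability at most $\eta/2$. This proves (3).

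**Step 2: every subset has nearly full numerical rank.** For $1\le k\le d$, use (3) with

$$a=a(k),\qquad\eta=\big((k/d)^4/(2e^2)\big)^{1/\kappa},$$

and put $\lambda_k=Y^{-2/\kappa}$. Then

$$\log(1/\lambda_k)\le Ck^{1/n}\log(edL/k).\tag{4}$$

Fix an index set $J$ of size $k$ and reveal the rows $x(\theta_j)$, $j\in J$, in order. Call a row exceptional if it is within $1/Y$ of the span of the earlier rows. That span is a proper subspace, so by (3) each row is exceptional with conditional probability at most $\eta$. The probability that some $J$ of size $k$ has at least $\kappa k$ exceptional rows is at most

$$\binom dk2^k\eta^{\kappa k}\le(k/d)^{3k}e^{-k}.$$

The sum over $k$ and over both choices of $x$ is $O(d^{-3})$. Assume that none of these events occurs.

Delete the exceptional rows. The remaining matrix has at least $(1-\kappa)k$ singular values. Their product is at least $Y^{-k}$, and each is at most $N(a)L^{2a}\le Y$. Hence at most $\kappa k$ of them are below $\lambda_k$. Adding rows does not decrease singular values, so we have shown:

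> For every $k$ and every $J$ of size $k$, each of the matrices $(v_{a(k)}(\theta_j))_{j\in J}$ and $(u_{a(k)}(\theta_j))_{j\in J}$ has at least $(1-2\kappa)k$ singular values that are at least $\lambda_k$.

**Step 3: a fixed fraction of the weights is small.** Let $|J|=k\ge1$, and put

$$k'=\lceil4\kappa k\rceil\le k,\qquad M_J=a(k)+2a(k'),\qquad\rho_J=\Big|\sum_{j\in J}w_jv_{M_J}(\theta_j)\Big|_\infty.$$

Let $V$ and $U$ have rows $v_{a(k)}(\theta_j)$ and $u_{a(k')}(\theta_j)$ for $j\in J$, and let $\Delta=\operatorname{diag}(w_j)_{j\in J}$. By the product property, every entry of $V^\top\Delta U$ is at most $\rho_J$ in modulus. Its operator norm is therefore at most $C_1d\rho_J$.

We claim that at least $\kappa k$ indices in $J$ satisfy

$$|w_j|\le\tau_J:=\frac{C_1d\,\rho_J}{\lambda_k\lambda_{k'}}.$$

Suppose not. Apply Step 2 to any $k'$ rows of $U$. This gives a subspace of dimension at least $(1-2\kappa)k'\ge3\kappa k$ on which $|Uy|\ge\lambda_{k'}|y|$. Within this subspace, impose two conditions on $y$:

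- $Uy$ vanishes at the indices where $|w_j|\le\tau_J$. These are fewer than $\kappa k$ linear constraints.
- $\Delta Uy$ lies in the span of the left singular vectors of $V$ whose singular values are at least $\lambda_k$. These are at most $2\kappa k$ linear constraints.

Some $y\ne0$ satisfies both. For this vector, $|V^\top\Delta Uy|>\lambda_k\tau_J\lambda_{k'}|y|=C_1d\rho_J|y|$, a contradiction.

**Step 4: iteration.** Start from $J_0=\{1,\dots,d\}$. Obtain $J_{i+1}$ from $J_i$ by deleting the indices found in Step 3, and stop when none remain. The sizes $k_i=|J_i|$ satisfy $k_i\le(1-\kappa)^id$, so there are $O(\log d)$ steps. The degrees $M_{J_i}$ do not increase, and hence

$$\rho_{J_{i+1}}\le\rho_{J_i}+dL^{M_{J_i}}\tau_{J_i}.$$

By (4), both $\tau_{J_i}$ and $\rho_{J_{i+1}}$ are at most

$$\rho_{J_i}\exp\big(C\log d+Ck_i^{1/n}\log(edL/k_i)\big).$$

The geometric decrease of $k_i$ gives $\sum_ik_i^{1/n}\log(edL/k_i)\le Cm\log(eL)$. Every index is eventually deleted, so

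$$|w|_\infty\le\rho_{J_0}\exp\big(C\log^2d+Cm\log(eL)\big)\le\rho_{J_0}\,m^{\delta m}$$

when $\epsilon$ is small and $d$ is large. Finally, $\rho_{J_0}=\max_{|\alpha|\le M_{J_0}}|\partial^\alpha u(0)|$ and $M_{J_0}\le(1+\delta)m$. □

## F Proof of Theorem 3

**Part (a).** Let $M=\lfloor(1-\delta/2)m\rfloor$ and $N=N(M)$. For large $d$ we have $N\le(1-\delta/3)d$. Fix $L\ge1$ with $\Pr(|\omega|_\infty\le L)\ge1-\delta/12$. With probability at least $1-e^{-cd}$, at least $(1-\delta/6)d$ frequencies lie in this box.

For such frequencies, let $v(\theta)$ be the Taylor polynomial of $\phi(\cdot;\theta)$ of degree $M$. Its error on $S$ is at most

$$\varepsilon=(nL)^{M+1}/(M+1)!\le(C/M)^M.$$

Apply Lemma 1 to the samples in the box, with their conditional law. Choose the constant $\eta$ so small that $2^d\eta^{\delta d/6}\le e^{-d}$. We obtain a set $G$ of conditional probability greater than $\eta$ on which $\operatorname{dist}(\phi(\cdot;\theta),V_d)\le(N+1)\varepsilon$. By absolute continuity, $|G|\ge c$.

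Let $g$ be any signed measure of total variation at most one that annihilates $V_d$, and put $\hat g(\omega)=\int e^{i\omega\cdot s}dg(s)$. Then $|\operatorname{Re}(e^{ib}\hat g(\omega))|\le(N+1)\varepsilon$ on $G$.

By Fubini's theorem, there is a set $E\subset[-L,L]^n$ of measure at least $c$ over which the $b$-sections of $G$ have length at least $c$. Each such section contains a phase with $|\cos(b+\arg\hat g(\omega))|\ge c$. Hence $|\hat g|\le(C/M)^M$ on $E$.

The Taylor polynomial of $\hat g$ of degree $M$ has error at most $(n|\omega|_\infty)^{M+1}/(M+1)!$. Applying (P1) and (P2) to its real and imaginary parts gives

$$\sum_{|\alpha|\le M}\frac1{\alpha!}\Big|\int s^\alpha dg\Big|\le(C/M)^M.\tag{5}$$

Adding back the remainder, we obtain

$$|\hat g(\omega)|\le\Big(\frac{C(1+|\omega|)}M\Big)^M\qquad\text{for all }\omega,\tag{6}$$

where the case $|\omega|>M$ follows from $|\hat g|\le1$.

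For $P$ of degree $k\le(1-\delta)m$, equation (5) and (P2) give

$$\Big|\int P\,dg\Big|\le C^kk!\,(C/M)^M\|P\|_2\le\tfrac12e^{-m}\|P\|_2$$

for large $d$. By duality, $\operatorname{dist}(P,V_d)$ obeys the same bound. Taking $P$ to be a best approximation of $f$ proves (a) in either norm.

**Part (b).** Apply Lemma 3 with $\delta'=\delta/10$. Let $u=\sum_jw_j\phi_j$, let $P$ be its Taylor polynomial of degree $M=\lfloor(1+\delta)m\rfloor$, and put $R=\|u-P\|$. Then

$$R\le d\,|w|_\infty\frac{(nm^{\delta'})^{M+1}}{(M+1)!}\le|w|_\infty\,m^{-(1+8\delta'-o(1))m}.$$

By (P2), $|\partial^\alpha u(0)|\le\alpha!\,C^M(\|u\|_2+R)$ for $|\alpha|\le M$. Lemma 3 therefore gives

$$|w|_\infty\le m^{(1+2\delta'+o(1))m}(\|u\|_2+R).$$

Together these imply $R\le\frac12e^{-m}\|u\|_2$ for large $d$. Taking $u$ to be a best approximation of $f$ in $V_d$ proves (b) in either norm. □

## G Proof of Theorem 4

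**Part (a).** Write $p(R)$ for the density at radius $R$. Let $k=\lceil N^{1/n}\rceil$ and $t=C_1k$, where $C_1$ is a large constant. Put

$$\Psi=\sup_{R>0}\sqrt{p(R)}\,\min(1,R/t)^t.$$

We show that $W_N\ge c\Psi$ and that the error of $V_d$ is at most $C\Psi$.

*The width.* Let $U$ be a space of real functions in $L_2(\mathbb R^n)$ with $\dim U>N$ and with Fourier support in $\{|\omega|\le R\}$. Suppose that $\|f\|_2\ge\tau\|f\|_{L_2(\mathbb R^n)}$ on $U$. If $p(R)>0$, then (2), monotonicity and Plancherel's theorem bound the RKHS norm of $f\in U$ by $C\|f\|_{L_2(\mathbb R^n)}/\sqrt{p(R)}$. Every $N$-dimensional space is orthogonal in $L_2(S)$ to some nonzero element of $U$. Hence

$$W_N\ge c\,\tau\sqrt{p(R)}.\tag{7}$$

If $R\ge5\sqrt n\,k$, take the functions $q(s)\prod_i\operatorname{sinc}(s_i)$, where $q$ is a trigonometric polynomial of period $2$ and degree at most $k$ in each variable. Summing over periods shows that we may take $\tau=c$.

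If $R<5\sqrt n\,k$, put $\zeta=R/(5\sqrt n\,k)<1$. Take the functions $q(s)\prod_i\operatorname{sinc}^{k+1}(\zeta s_i)$, where $q$ is an algebraic polynomial of degree at most $k$ in each variable. Their Fourier support has radius at most $\sqrt n(k+1)\zeta\le R$. We use three bounds, the first of which follows from (P2):

$$|q(s)|\le C^k\|q\|_2\prod_i\max(1,|s_i|)^k,\qquad\max(1,|x|)\,|\operatorname{sinc}(\zeta x)|\le1/\zeta,$$

and $\operatorname{sinc}(\zeta x)\ge\sin1$ on $[-1,1]$. The one remaining sinc factor in each variable has $L_2(\mathbb R)$ norm $\sqrt{\pi/\zeta}$. So we may take $\tau=(c\zeta)^{2nk}$, which is at least $(R/t)^t$ when $C_1$ is large.

In both cases $\dim U\ge(k+1)^n>N$. Thus (7) gives $W_N\ge c\Psi$.

*The features.* Use (6) with $\delta=1/2$. Fix $R_0\in(0,1]$ with $p(R_0)>0$. By taking $d\ge CN$, we can make $M/t$ exceed any given constant. Then (6) gives

$$|\hat g(\omega)|\le e^{-M}\big(\max(|\omega|,R_0)/t\big)^t\qquad(|\omega|\le t).\tag{8}$$

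Split the integral (2) at $|\omega|=t$ to write $f=f_{\rm low}+f_{\rm high}$. By Cauchy–Schwarz and (8),

$$\Big|\int f_{\rm low}\,dg\Big|^2\le\int_{|\omega|\le t}|\hat g|^2p\le e^{-2M}\Psi^2\big(1/p(R_0)+Ct^n\big)\le C\Psi^2.$$

By duality, $\operatorname{dist}(f_{\rm low},V_d)\le C\Psi$. Plancherel's theorem gives $\|f_{\rm high}\|_2^2\le Cp(t)\le C\Psi^2$. This proves (a).

**Part (b).** For Gaussian $p$ we have $\mathbb E(1+|\omega|)^{2M}\le(CM)^M$. By (2), (6) and duality,

$$\sup_{f\in\mathcal B}\operatorname{dist}(f,V_d)\le C^MM^{-M/2},\qquad M=\lfloor(1-\delta/2)m\rfloor.$$

The failure probabilities are summable in $d$. Applying the Borel–Cantelli lemma along a sequence $\delta\to0$ gives the almost sure upper bound $m^{-(1/2-o(1))m}$.

For the lower bound, let the kernel be $e^{-|s-s'|^2/(2l^2)}$. It equals $\sum_\alpha e_\alpha(s)e_\alpha(s')$, where

$$e_\alpha(s)=\frac{s^\alpha e^{-|s|^2/(2l^2)}}{l^{|\alpha|}\sqrt{\alpha!}}.$$

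Let $U_a=\{Pe^{-|s|^2/(2l^2)}:P\in\mathcal P_a\}$. By this expansion and (P2),

$$\|f\|_{\rm RKHS}\le C^a\sqrt{a!}\,\|f\|_2\qquad(f\in U_a,\ a\ge1).\tag{9}$$

For $a=a(d+1)=(1+o(1))m$, every $d$-dimensional space is orthogonal to a nonzero element of $U_a$. Hence $W_d\ge m^{-(1/2+o(1))m}$. Since $W_d\le\sup_{\mathcal B}\operatorname{dist}(f,V_d)$ and $\log m\sim(\log d)/n$, both formulas follow. □

## H Proof of Corollary 1

Condition on the features. Let $\bar\ell_t(y)$ be the average of $\ell_t$ over $[y-\varrho,y+\varrho]$. On $[-1,1]$ it is $\mu$-strongly convex and satisfies $\ell_t\le\bar\ell_t\le\ell_t+\beta\varrho^2/2$. Given the past, $g_t$ has mean $\bar\ell_t'(w_t\cdot x_t)$, and $|g_t|\le1/\varrho$.

Let $u$ be the coordinate vector of an element of $V_d$ with supremum norm at most one. Then $|u|^2\le d$, and $u$ lies in every projection set. The update and the projection inequality give

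$$2g_t\,x_t\cdot(w_t-u)-\mu\big(x_t\cdot(w_t-u)\big)^2\le|z_t-u|_{A_{t-1}}^2-|z_{t+1}-u|_{A_t}^2+g_t^2\,x_t^\top A_t^{-1}x_t.$$

Since $|x_t|^2\le d$, we have $\mu\sum_tx_t^\top A_t^{-1}x_t\le\log\det A_T\le d\log(1+\mu T)$. Summing over $t$ and taking expectations, the total regret against $u$ is at most

$$\frac d2+\frac{d\log(1+\mu T)}{2\mu\varrho^2}+\beta\varrho^2T.$$

The average regret against $u$ is therefore $O(\sqrt{d\log T/T})$. When $\varrho=1$ this bound is trivial.

Now let $\|\pi\|\le1$ and $\varepsilon=\operatorname{dist}(\pi,V_d)\le1$. Dividing a best approximation by $1+\varepsilon$ gives an element of $V_d$ of norm at most one within $2\varepsilon$ of $\pi$. The losses are $2$-Lipschitz on $[-1,1]$, so comparing with $\pi$ adds at most $4\varepsilon$ per round. If $\pi(s_t)$ minimizes $\ell_t$, it adds at most $2\beta\varepsilon^2$.

For (a), the bound in Appendix G, with its failure probability $e^{-cd}$, gives $\mathbb E\varepsilon=O(1/T)$. For (b), Theorem 1 gives $\mathbb E\varepsilon^2=O(d^{-2r/n})$. Substituting the stated values of $d$ completes the proof. □
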